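# Projected Kernel Tests without Identification: What Replaces the $n^{-1/4}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected kernel of Li and Song (2022) removes the estimation effect from a conditional moment test when the parameter is identified, the score matrix is nonsingular, and the estimator converges faster than $n^{-1/4}$. We ask what the projection does when the first two conditions fail, as they do in a network with redundant units. For every real-analytic regression model and every null regression function, we find an exponent $\kappa>1$ such that the test, evaluated at an independent pilot estimate, has exact asymptotic size whenever the prediction error is $o_p(n^{-1/(2\kappa)})$. This rate is sharp. In particular, least squares on a vanishing fraction of the sample always suffices.

We then compute $\kappa$ for networks with one or two nonlinear parameters per unit. With one, the rate is $n^{-1/4}$ at every width. With two, it is $n^{-t/(2t+2)}$, where $t(t+1)/2$ is the largest triangular number not exceeding one plus the number of redundant units. Two redundant logistic units thus already raise the requirement to $n^{-1/3}$.

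**JEL Classification:** C12; C15; C45; C52

**Keywords:** Specification Tests, Projected Kernels, Identification Failure, Neyman Orthogonality, Neural Networks

## 1. Introduction

This paper concerns the projected kernel test of Li and Song (2022) for the model $\mathbb E(Y|X)=m_\theta(X)$. Their kernel is obtained by regressing the feature map on the score $g_\theta=\nabla_\theta m_\theta$, so it contains the inverse of $\Gamma_\theta=\mathbb E(g_\theta g_\theta^\top)$. In a neural network or smooth transition regression with one unit too many, that inverse does not exist at the truth. The regression can still be run at the estimate. Does it still remove the estimation effect, and how accurate must the estimate be?

Our answer has four parts.

**Exact Size without Identification.** The projection works at every null regression function of every analytic model, provided that the estimate comes from separate observations. Conventional calibrations can fail at singular points (Drton, 2009). Among kernel tests, Li, Lu and Song (2026) and Escanciano (2026) assume a nonsingular Hessian or Jacobian for the finite-dimensional parameter. Liu, Yang and Xu (2026) allow arbitrary learners, but need a prediction error that is $o(n^{-1/2})$ in the size $n$ of the testing sample. Dovonon and Gospodinov (2024) allow first-order identification failure while retaining global identification, and Jun and Pinkse (2009) obtain validity under weak or partial identification by nearest-neighbour smoothing. Here the kernel is fixed, the size is exact, almost all observations are used for testing, and there is power at distance $n^{-1/2}$.

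**A Sharp Rate.** Orthogonal tests usually justify the $n^{-1/4}$ condition by a quadratic bound on a remainder; see, e.g., the sufficient condition for Assumption 6 of Escanciano (2026). We identify the remainder that decides validity and show that its worst case has an exact order $\kappa>1$, which can be smaller than two.

**Triangular Numbers.** We compute $\kappa$ for over-specified networks with at most two nonlinear parameters per unit. For any number of such parameters, we show that the $n^{-1/4}$ condition suffices if and only if there is one per unit or at most one unit is redundant. Polynomial systems are known to govern parameter estimation in overfitted mixtures (Ho and Nguyen, 2016). Our exponent is a different one: it measures the distance from the truth to the fitted tangent plane.

**Few Bad Sample Sizes.** Under weak identification the size need not converge uniformly. With an even split, however, distortions occur on a bounded number of doublings of the sample size, and the bound does not depend on the true parameter.

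Section 2 introduces the exponent, and Section 3 relates it to size and power. Section 4 computes it for networks. Section 5 treats least squares and weak identification, and Section 6 concludes. The appendices contain background facts and proofs.

## 2. Main Idea and Its Limits

### 2.1 The Distance to the Fitted Tangent Plane

Write $L^p=L^p(P_X)$, with $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ referring to $L^2$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi_x=k(x,\cdot)$. Put $Sf=\mathbb E(f(X)\phi_X)$. The following assumptions are in force throughout.

- (A1) The observations are i.i.d. with $X\in\mathbb R^d$ and $Y=m(X)+\varepsilon$, where $m\in L^4$, $\mathbb E(\varepsilon|X)=0$, $\mathbb E(\varepsilon^2|X)>0$ a.s. and $\mathbb E\varepsilon^4<\infty$. The law of $(X,\varepsilon)$ is fixed, while $m$ may vary.
- (A2) $\Theta\subset\mathbb R^r$ is a compact box, and $r<\dim L^2$. On a neighbourhood of $\Theta$, $m_\theta(x)$ is continuously differentiable in $\theta$ for each $x$, and $\theta\mapsto m_\theta$ is analytic into $L^4$. That is, it is locally an absolutely convergent power series with coefficients in $L^4$.
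- (A3) The kernel is bounded and continuous, and $S$ is injective on $L^2$.

The Gaussian kernel satisfies (A3). We assume nothing about identification or rank.

Under the null, $m=m_0:=m_{\theta_0}$ for some $\theta_0\in\Theta$. Let $T_\theta\subset L^2$ be the span of the components of $g_\theta$, and let $\Pi_\theta$ be the orthogonal projection onto it. Define
$$
\rho(\theta)=\|m_\theta-m_0\|,\qquad \Delta(\theta)=\|(I-\Pi_\theta)(m_\theta-m_0)\|,
$$
$$
\omega(\eta)=\sup\{\Delta(\theta):\theta\in\Theta,\ \rho(\theta)\le\eta\}.
$$
Thus $\rho$ is the prediction error, and $\Delta$ is the part of it that survives the projection. If $\theta_0$ is unique and $\Gamma_{\theta_0}$ is nonsingular, Taylor's theorem gives $\Delta=O(\rho^2)$.

### 2.2 Benefits of Analyticity

At a singular point, $T_\theta$ need not converge as $\rho(\theta)\to0$. Nevertheless, the error lies almost entirely within it.

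**Theorem 1** *For every $\theta_0\in\Theta$, either $\omega$ vanishes near zero, in which case we set $\kappa=\infty$, or there are $c>0$ and a rational $\kappa>1$ such that $\omega(\eta)\sim c\eta^\kappa$ as $\eta\downarrow0$.*

**Proof** Given in Appendix C. ■

This is a Hilbert-space version of the fact that secants of an analytic set approach its tangent spaces (Whitney, 1965). Its proof is the classical curve selection argument.

### 2.3 Two Challenges

First, smoothness cannot replace analyticity. For bounded orthonormal $e_1,e_2$ and $\theta\in[0,1]$, take the $C^\infty$ spiral
$$
m_\theta=e^{-1/\theta}\{e_1\cos(1/\theta)+e_2\sin(1/\theta)\},\qquad m_0=0 .
$$
Its tangent makes a constant angle with its radius, so $\Delta=\rho/\sqrt2$ and the projection gains nothing in order.

Second, $T_{\hat\theta}$ can remain random in the limit. If $\hat\theta$ uses the testing sample, the test can over-reject even when $\rho(\hat\theta)=0$, as an example in Appendix C shows. We therefore use a *pilot*, meaning a random element $\hat\theta\in\Theta$ that is independent of the testing sample.

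## 3. The Projected Statistic and Its Asymptotic Behaviour

### 3.1 The Statistic and Its Bootstrap

Fix $\alpha\in(0,1)$. Given a pilot and a testing sample $\{(x_i,y_i)\}_{i=1}^n$, proceed as follows.

1. Put $\hat\varepsilon_i=y_i-m_{\hat\theta}(x_i)$ and $K_{ij}=k(x_i,x_j)$. Let $G$ have rows $g_{\hat\theta}(x_i)^\top$ and Moore–Penrose inverse $G^+$. Set $\hat K=(I-GG^+)K(I-GG^+)$.
2. Compute
$$
n\widehat{\mathbb M}_p^2=\frac1{n-1}\sum_{i\ne j}\hat\varepsilon_i\hat K_{ij}\hat\varepsilon_j .
$$
3. Form $n\widehat{\mathbb M}_p^{2,*}$ by replacing $\hat\varepsilon_i$ with $v_i\hat\varepsilon_i$. The $v_i$ are i.i.d. with mean zero and variance one, and are independent of everything else.
4. Reject if $n\widehat{\mathbb M}_p^2$ exceeds the conditional $(1-\alpha)$-quantile of $n\widehat{\mathbb M}_p^{2,*}$.

This is the procedure in Sections 3 and 4 of Li and Song (2022), written with the empirical projection and a generalized inverse.

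### 3.2 Asymptotic Size

**Theorem 2** *Let the null hold, with $\theta_0$ allowed to depend on $n$, and let $\rho(\hat\theta)\xrightarrow{p}0$. Then $\liminf P(\text{reject})\ge\alpha$, and*
$$
P(\text{reject})\to\alpha\quad\Longleftrightarrow\quad\sqrt n\,\Delta(\hat\theta)\xrightarrow{p}0 .
$$
*If $\sqrt n\,\Delta(\hat\theta)\xrightarrow{p}\infty$, then $P(\text{reject})\to1$.*

**Proof** Given in Appendix C. ■

**Theorem 3** *Fix $\theta_0$ and a positive sequence $\eta_n\to0$. The null rejection probability tends to $\alpha$ for every pilot with $\rho(\hat\theta)=O_p(\eta_n)$ if and only if*
$$
\eta_n=o\big(n^{-1/(2\kappa)}\big).
$$
*If $\eta_nn^{1/(2\kappa)}\to\infty$, it tends to one for some such pilot.*

**Proof** Since $\Delta\le\omega(\rho)$, sufficiency follows from Theorems 1 and 2. For the other assertions, apply the same theorems to a deterministic pilot with $\rho\le\eta_n$ and $\Delta\ge\omega(\eta_n)/2$. ■

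### 3.3 Asymptotic Power

For a subspace $T\subset L^4$ of dimension at most $r$, with orthonormal basis $b$ and projection $\Pi_T$, put
$$
\Phi_T(x)=\phi_x-b(x)^\top\mathbb E(b(X)\phi_X).
$$
Let $\mathbb G_T$ be the centred Gaussian element of $\mathcal H$ with the covariance of $\varepsilon\Phi_T(X)$. Let $c_T$ be the $(1-\alpha)$-quantile of $\|\mathbb G_T\|_{\mathcal H}^2$, and define
$$
\Psi(T,R)=P\big(\|\mathbb G_T+S(I-\Pi_T)R\|_{\mathcal H}^2>c_T\big).
$$

**Theorem 4** *(i) Let $m=m_0+R/\sqrt n$ with $R\in L^4$, and suppose that $\rho(\hat\theta)+\sqrt n\Delta(\hat\theta)\xrightarrow{p}0$. Then*
$$
P(\text{reject})-\mathbb E\Psi(T_{\hat\theta},R)\to0 .
$$
*The lower limit of the power exceeds $\alpha$ for every $R$ outside the closure of $\bigcup_\theta T_\theta$. If $\theta_0$ is unique and $\Gamma_{\theta_0}$ is nonsingular, the limit is $\Psi(T_{\theta_0},R)$, as for the infeasible pilot $\hat\theta=\theta_0$.*

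*(ii) Suppose that we also reject when $n^{-1}|GG^+\hat\varepsilon|^2>1/\log n$. The test is then consistent against every fixed $m\notin\{m_\theta:\theta\in\Theta\}$, for any pilot. If $\rho(\hat\theta)^2\log n\xrightarrow{p}0$, this addition changes no limit under the null or the local alternatives.*

**Proof** Given in Appendix C. ■

**Remark.** The exceptional directions in (i) form a cone with a compact base, by Lemma 10 below. They are therefore nowhere dense when $L^2$ is infinite dimensional.

## 4. An Exact Rate for Over-Specified Networks

Consider the model
$$
m_\theta=\lambda^\top\ell+\sum_{j=1}^J\beta_j\Lambda_{\gamma_j},\qquad|\beta_j|\le B,\quad\gamma_j\in\mathcal N .
$$
Here $\ell$ is a possibly empty vector of regressors in $L^4$, $\lambda$ ranges over a box, and $\mathcal N\subset\mathbb R^q$ is a box. We call $\gamma_j$ the *node* of unit $j$.

- (A4) The map $\gamma\mapsto\Lambda_\gamma$ is analytic into $L^4$ near $\mathcal N$. The components of $\ell$ and the partial derivatives of $\Lambda_\gamma$ in $\gamma$, of all orders including zero and at all $\gamma\in\mathcal N$, are linearly independent.

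This holds for exponential units $e^{\gamma^\top x}$ when $\ell$ is empty and the support of $X$ is bounded with nonempty interior, by the independence of exponential polynomials. It also holds, with $q=2$, for logistic units in a scalar $X$ with positive slopes and free intercepts; see Appendix C.

Suppose that
$$
m_0=\lambda_0^\top\ell+\sum_{i=1}^{J_0}\beta_{0i}\Lambda_{\gamma_{0i}},
$$
with $1\le J_0\le J$, $0<|\beta_{0i}|<B$, and distinct nodes in the interior of $\mathcal N$. Put
$$
p=J-J_0+1,\qquad
t=\begin{cases}1,&q=1,\\ \max\{u\in\mathbb N:u(u+1)/2\le p\},&q\ge2.\end{cases}
$$

**Theorem 5** *Under (A4), $\kappa\le1+1/t$. If $q\le2$ or $p\le3$, then*
$$
\kappa=1+\frac1t ,
$$
*so the sharp rate in Theorem 3 is $n^{-t/(2t+2)}$. In particular, for every $q$, a prediction error of $o_p(n^{-1/4})$ guarantees exact size if and only if $q=1$ or $J-J_0\le1$.*

**Proof** Given in Appendix C. ■

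Table 1: The sharp rate when $q=2$

| Redundant units $J-J_0$ | 0–1 | 2–4 | 5–8 | 9–13 |
|---|---|---|---|---|
| $\kappa$ | $2$ | $3/2$ | $4/3$ | $5/4$ |
| Rate | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-3/8}$ | $n^{-2/5}$ |

To see the first jump, replace a true unit by three units at the vertices of a triangle of diameter $s$ around its node. Barycentric weights give a prediction error of order $s^2$. The product of the equations of the three sides vanishes, together with its gradient, at each vertex, yet it is of order $s^3$ at the true node. The projection therefore leaves an error of order $s^3$, where a quadratic bound would give $s^4$.

The general example uses the pairwise intersections of $t+1$ lines. These are the interpolation nodes of Chung and Yao (1977). Bocci and Chiantini (2011) characterize them, together with collinear sets, as the planar sets for which double vanishing costs only one more degree than simple vanishing.

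The main task is to show that nothing is worse, although nodes may collide at different speeds and along curved paths. This is the content of the next lemma. For a formal series $\chi\in\mathbb R[[s,y_1,\dots,y_q]]$, let $\nu(\chi)$ be the order of vanishing of $\chi(s,0)$ at $s=0$.

**Lemma 6** *Let $z_1(s),\dots,z_{p'}(s)$, with $1\le p'\le p$, be distinct formal arcs in $\mathbb R^q$ with $z_j(0)=0$. Let $\mathcal I$ be the ideal of series that vanish along every arc $y=z_j(s)$. Suppose that $\psi$ and $\nabla_y\psi$ vanish along every arc. If $q\le2$ or $p\le3$, then*
$$
\nu(\psi)\ge\Big(1+\frac1t\Big)\min_{\chi\in\mathcal I}\nu(\chi).
$$

**Proof** Given in Appendix C. ■

The idea of controlling doubly vanishing functions through a presentation matrix of the ideal is from Eisenbud and Mazur (1997). We combine it with a Smith normal form along $y=0$ and a count of the arcs.

## 5. A Least Squares Pilot

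Let $\hat\theta$ be a measurable minimizer over $\Theta$ of the sum of squared residuals in $N\le n$ further observations.

**Theorem 7** *Uniformly in $\theta_0$, $\rho(\hat\theta)=O_p(N^{-1/2})$ as $N\to\infty$, under the null and under the local alternatives of Theorem 4. Hence the test has exact asymptotic size at a fixed $\theta_0$ if $N/n^{1/\kappa}\to\infty$. The choice $N=\lceil n/\log n\rceil$ works for every model and every $\theta_0$.*

**Proof** Given in Appendix C. ■

Root-$N$ prediction rates in singular analytic models are familiar from Watanabe (2009). We include a short proof because we need uniformity.

The size itself need not converge uniformly. Take $m_\theta(x)=\theta^2x$, $\Theta=[-1,1]$, $\theta_0^2=n^{-1/2}$ and $N=n$. With probability bounded away from zero the pilot equals zero, and there $\sqrt n\Delta=\|x\|$. By Theorem 2 the test over-rejects. The next result limits how often this can happen.

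**Theorem 8** *Let $N=n$. For every $\epsilon>0$ there is $M<\infty$ such that, for every $\theta_0\in\Theta$, the set*
$$
\{n:|P_{\theta_0}(\text{reject})-\alpha|>\epsilon\}
$$
*meets at most $M$ of the intervals $[2^j,2^{j+1})$.*

**Proof** Given in Appendix C. ■

Counting the scales at which a set fails to resemble a cone is an idea from quantitative stratification (Cheeger and Naber, 2013).

## 6. Conclusion

With an independent pilot, the projected kernel needs neither identification nor a rank condition in analytic regression models. Singularity instead changes the required rate, from $n^{-1/4}$ to $n^{-1/(2\kappa)}$. For networks with two nonlinear parameters per unit, this rate moves toward $n^{-1/2}$ in steps located at the triangular numbers.

When $q\ge3$ and $p\ge4$, we have proved only that $1<\kappa\le1+1/t$. Sharpness refers to all pilots with a given rate, so a particular estimator may do better. The results are asymptotic, and we report no simulations.

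## References

Bocci, C. and L. Chiantini (2011): "The effect of points fattening on postulation," *Journal of Pure and Applied Algebra*, 215, 89–98.

Cartan, H. (1944): "Idéaux de fonctions analytiques de $n$ variables complexes," *Annales scientifiques de l'École Normale Supérieure*, 61, 149–197.

Cheeger, J. and A. Naber (2013): "Lower bounds on Ricci curvature and quantitative behavior of singular sets," *Inventiones Mathematicae*, 191, 321–339.

Chung, K. C. and T. H. Yao (1977): "On lattices admitting unique Lagrange interpolations," *SIAM Journal on Numerical Analysis*, 14, 735–743.

Dovonon, P. and N. Gospodinov (2024): "Specification testing for conditional moment restrictions under local identification failure," *Quantitative Economics*, 15, 849–891.

Drton, M. (2009): "Likelihood ratio tests and singularities," *The Annals of Statistics*, 37, 979–1012.

Eisenbud, D. (1995): *Commutative Algebra with a View Toward Algebraic Geometry*, Springer.

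Eisenbud, D. and B. Mazur (1997): "Evolutions, symbolic squares, and Fitting ideals," *Journal für die reine und angewandte Mathematik*, 488, 189–201.

Escanciano, J. C. (2026): "Locally robust kernel specification tests for conditional moment restrictions," arXiv:2607.24382.

Ho, N. and X. Nguyen (2016): "Convergence rates of parameter estimation for some weakly identifiable finite mixtures," *The Annals of Statistics*, 44, 2726–2755.

Jun, S. J. and J. Pinkse (2009): "Semiparametric tests of conditional moment restrictions under weak or partial identification," *Journal of Econometrics*, 152, 3–18.

Li, Y., H. Lu, and X. Song (2026): "Kernel minimum distance estimation and testing with conditional moment restrictions: A unified framework," arXiv:2607.16605.

Li, Y. and X. Song (2022): "Consistent test for conditional moment restriction models in reproducing kernel Hilbert spaces," working paper.

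Liu, X., Y. Yang, and W. Xu (2026): "SPARK: A general goodness-of-fit assessment via residual projection," arXiv:2609.37705.

van den Dries, L. (1986): "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bulletin of the American Mathematical Society*, 15, 189–193.

van den Dries, L. and C. Miller (1996): "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, 84, 497–540.

Watanabe, S. (2009): *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.

Whitney, H. (1965): "Tangents to an analytic variety," *Annals of Mathematics*, 81, 496–549.

## A. Background on Analytic Geometry and Algebra

Call a set or function *definable* if it is globally subanalytic. This class contains polynomials and the restrictions of analytic functions to compact boxes. It is closed under first-order definitions, including infima and suprema. We use three facts from van den Dries (1986) and van den Dries and Miller (1996).

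- (F1) A definable family of nonempty sets has a definable selection.
- (F2) If $f$ is bounded and definable on $(0,\epsilon)$, then $f(s^D)$ extends analytically to $s=0$ for some integer $D\ge1$.
- (F3) In a definable family of maps from subsets of $\mathbb R$ to a Euclidean space, each domain splits into a uniformly bounded number of points and open intervals. On each interval, all coordinates are $C^1$ and monotone.

We also use two facts from commutative algebra. The second combines the Auslander–Buchsbaum formula with the Hilbert–Burch theorem (Eisenbud, 1995, Theorems 19.9 and 20.15).

- (F4) The ring of convergent real power series, with maximal ideal $\mathfrak m$, is Noetherian. By Krull's theorem, each ideal $\mathfrak a$ equals $\bigcap_l(\mathfrak a+\mathfrak m^l)$.
- (F5) Let $\mathcal I\subset\mathbb R[[s,y_1,y_2]]$ have height two, and let $s$ be a non-zero-divisor modulo $\mathcal I$. Then there is a $(u+1)\times u$ matrix $A$, with $u\ge1$ and entries in the maximal ideal, whose signed maximal minors $f_1,\dots,f_{u+1}$ generate $\mathcal I$. The columns of $A$ generate all relations among the $f_i$. These properties persist when $A$ is multiplied on either side by an invertible matrix.

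## B. Auxiliary Lemmas

The first lemma is a vector-valued form of the bounded division theorem of Cartan (1944). It takes the place of a rank condition.

**Lemma 9** *Let $V(u)$ be analytic into $L^4$ near a point $u_0$ of a Euclidean space. There are finitely many $e_j\in L^2$ and analytic $L^4$-valued maps $H_j$ such that, near $u_0$,*
$$
V(u)=\sum_j\varphi_j(u)H_j(u),\qquad\varphi_j(u)=\langle V(u),e_j\rangle .\tag{1}
$$

**Proof** Take $u_0=0$, and write $V=\sum_{\mathbf i}V_{\mathbf i}u^{\mathbf i}$ with $\sum\|V_{\mathbf i}\|_4\varrho^{|\mathbf i|}<\infty$. By (F4), the ideal $\mathfrak a$ generated by the series $\langle V,e\rangle$, $e\in L^2$, is generated by finitely many of them, say the $\varphi_j$.

Let $\mathcal B_\varrho$ be the Hilbert space of series with $|h|_\varrho^2=\sum h_{\mathbf i}^2\varrho^{2|\mathbf i|}<\infty$. Membership of $\mathfrak a+\mathfrak m^l$ is a linear condition on finitely many coefficients, so $W=\mathfrak a\cap\mathcal B_\varrho$ is closed. It is the union over integers $l\ge1$ of the sets
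$$
W_l=\Big\{h\in W:\ h=\sum\varphi_jh_j\ \text{ with }\ \sum|h_j|_{1/l}^2\le l^2\Big\}.
$$
These are convex and symmetric, and they are closed by weak compactness. By Baire's theorem, some $W_l$ contains a ball of $W$ about zero. The least-norm solution $(h_j)$ is therefore a bounded linear function of $h\in W$. Composing it with the projection onto $W$ gives bounded operators $D_j:\mathcal B_\varrho\to\mathcal B_{1/l}$ with $h=\sum\varphi_jD_jh$ on $W$.

Set $H_j=\sum_{\mathbf i}V_{\mathbf i}D_j(u^{\mathbf i})$. Its coefficient of $u^{\mathbf k}$ has $L^4$ norm at most $Cl^{|\mathbf k|}$, so it is analytic. Moreover, $\langle H_j,e\rangle=D_j\langle V,e\rangle$. Both sides of (1) thus have the same inner product with every $e\in L^2$. ■

**Lemma 10** *Let*
$$
\mathcal C=\{a_0(m_\theta-m_{\theta'})+a^\top g_\theta:\ \theta,\theta'\in\Theta,\ (a_0,a)\in\mathbb R^{1+r}\}.
$$
*There is a sequence $(h_l)$ with $\sum\|h_l\|_4<\infty$ such that each $f\in\mathcal C$ equals $\|f\|\sum c_lh_l$ for some $|c_l|\le1$. Consequently $\|f\|_4\le C\|f\|$ on $\mathcal C$, and the unit vectors of $\mathcal C$ are relatively compact in $L^4$.*

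**Proof** By homogeneity, take $(a_0,a)\in[-1,1]^{1+r}$. Cover the compact parameter set by finitely many closed cubes on which (1) holds and the series for the $H_j$ converge absolutely. We have $|\varphi_j|\le\|e_j\|\,\|f\|$. Let $(h_l)$ list the Taylor coefficients of all the $\|e_j\|H_j$, each multiplied by the corresponding power of the radius of its cube. Compactness follows from the summability of the $\|h_l\|_4$. ■

We next record two properties of $\mathbb G_T$. Choose $f\ne0$ orthogonal to $T$. Then $\mathbb E(f\Phi_T)=Sf\ne0$, so $\mathbb G_T\ne0$ by (A1). The distribution function of $\|\mathbb G_T\|_{\mathcal H}^2$ is therefore continuous, and strictly increasing on $(0,\infty)$. Moreover,
$$
P(\|\mathbb G_T+h\|_{\mathcal H}^2>c_T)>\alpha\qquad\text{for }h\ne0.\tag{2}
$$
Indeed, the coordinates in an eigenbasis are independent. Shifting a nondegenerate centred normal variable strictly lowers the probability of each bounded symmetric interval of positive length. A shift in the null space of the covariance adds a positive constant to the squared norm.

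**Lemma 11** *Let the pilot $\theta_n$ be deterministic. Put $f_n=m-m_{\theta_n}$, where $m$ may depend on $n$, and $d_n=(I-\Pi_{\theta_n})f_n$. Suppose that $f_n\to f$ in $L^4$, and that orthonormal bases $b_n$ of $T_{\theta_n}$ converge in $L^4$ to a basis $b$ of a space $T$.*

*(a) If $f=0$, then $P(\text{reject})-P(\|\mathbb G_T+\sqrt nSd_n\|_{\mathcal H}^2>c_T)\to0$.*

*(b) If $f\notin T$, then $P(\text{reject})\to1$.*

**Proof** Write $\mathbb E_n$ for the sample mean. By Chebyshev's inequality,
$$
\hat c=(\mathbb E_nb_nb_n^\top)^{-1}\mathbb E_n(b_n\phi)\xrightarrow{p}c=\mathbb E(b\phi).
$$
Put $\hat\Phi=\phi-b_n^\top\hat c$. Almost surely, $G$ has the same column space as the matrix with rows $b_n(x_i)^\top$. Hence, with probability tending to one, $\hat K_{ij}=\langle\hat\Phi(x_i),\hat\Phi(x_j)\rangle_{\mathcal H}$ and
$$
(n-1)\widehat{\mathbb M}_p^2=\|\xi_n\|_{\mathcal H}^2-Q_n,\qquad
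\xi_n=\sqrt n\,\mathbb E_n\hat\varepsilon\hat\Phi,\qquad Q_n=\mathbb E_n\|\hat\varepsilon\hat\Phi\|_{\mathcal H}^2 .
$$
The identity $\Phi_T-\hat\Phi=(b_n-b)^\top\hat c+b^\top(\hat c-c)$ gives
$$
\sqrt n\,\mathbb E_n\varepsilon(\hat\Phi-\Phi_T)=o_p(1),\qquad\mathbb E_n\|\hat\Phi-\Phi_T\|_{\mathcal H}^4=o_p(1).
$$
Since $\mathbb E_nb_n\hat\Phi=0$ and $\mathbb E(d_nb_n)=0$, we also have
$$
\sqrt n\,\mathbb E_nf_n\hat\Phi=\sqrt n\,\mathbb E_nd_n\hat\Phi=\sqrt nSd_n+O_p(\|d_n\|_4).
$$
Therefore
$$
\xi_n=\sqrt n\,\mathbb E_n\varepsilon\Phi_T+\sqrt nSd_n+O_p(\|f_n\|_4)+o_p(1),
$$
and the first term converges in law to $\mathbb G_T$.

In case (a), the Cauchy–Schwarz inequality gives $\mathbb E_n\|\hat\varepsilon\hat\Phi-\varepsilon\Phi_T\|_{\mathcal H}^2=o_p(1)$. This quantity is the conditional mean squared distance between the bootstrap version of $\xi_n$ and $\sqrt n\,\mathbb E_nv\varepsilon\Phi_T$. The latter converges conditionally to $\mathbb G_T$, by the Lindeberg theorem on finitely many coordinates and a second moment bound on the rest. The same estimate shows that $Q_n$ and its bootstrap version both tend to $Q=\mathbb E\|\varepsilon\Phi_T\|_{\mathcal H}^2$. The critical value thus tends in probability to $c_T-Q$, and (a) follows.

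In case (b), $Sd_n\to S(I-\Pi_T)f\ne0$ and $Q_n=O_p(1)$, so the statistic diverges. The bootstrap statistic has conditional absolute mean at most $2nQ_n/(n-1)$, so the critical value is $O_p(1)$. ■

**Lemma 12** *Assume (A4). Let finitely many distinct $\gamma^i\in\mathcal N$, series $\chi_i\in\mathbb R[[s,y]]$ and an integer $M$ be given. There is a polynomial $w(s)$, with coefficients in $L^2$ orthogonal to $\ell$, such that for each $i$ the series $\langle w(s),\Lambda_{\gamma^i+y}\rangle$ and $\chi_i$ agree in total degree below $M$.*

**Proof** The inner products of a vector with finitely many linearly independent vectors can be prescribed freely. Apply this to each coefficient of $w$. ■

## C. Proofs and Verifications

**Proof of Theorem 1.** We have $\Delta(\theta)^2=\inf_a\|m_\theta-m_0+a^\top g_\theta\|^2$. The expression being minimized is a polynomial in $a$ with coefficients analytic in $\theta$. Hence $\Delta$, $\rho$ and $\omega$ are definable. Since $\omega(\eta)\le\eta$, (F2) shows that either $\omega$ vanishes near zero or $\omega(\eta)\sim c\eta^\kappa$ with $\kappa$ rational.

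In the second case, (F1) and (F2) give an integer $D$ and an arc $\theta(s)$, analytic at zero and lying in $\Theta$ for small $s\ge0$, such that
$$
\rho(\theta(s))\le s^D,\qquad\Delta(\theta(s))\asymp s^{D\kappa}.\tag{3}
$$
The function $F(s)=m_{\theta(s)}-m_0$ vanishes at zero to some finite order $e\ge D$. Since $F'(s)\in T_{\theta(s)}$,
$$
\Delta(\theta(s))\le\|F(s)-sF'(s)/e\|=O(s^{e+1}).
$$
Thus $D\kappa\ge D+1$. ■

**Proof of Theorem 2.** Let $\alpha_n(\theta)$ be the rejection probability at the pilot value $\theta$. Take any deterministic sequence $(\theta_n,\theta_{0,n})$ with $\rho\to0$. The functions $f_n$ and $d_n$ of Lemma 11 lie in $\mathcal C$, with $\|f_n\|=\rho$ and $\|d_n\|=\Delta$.

By Lemma 10, $f_n\to0$ in $L^4$. Also, every subsequence has a further one along which the bases converge, $\sqrt n\Delta\to\delta\in[0,\infty]$ and, if $\delta>0$, $d_n/\|d_n\|$ converges to a unit vector. By Lemma 11, (A3) and (2), $\alpha_n(\theta_n)$ then converges. The limit is $\alpha$ if $\delta=0$, exceeds $\alpha$ if $\delta>0$, and is one if $\delta=\infty$.

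Choose $\eta_n\to0$ with $P(\rho(\hat\theta)>\eta_n)\to0$. Since the sequence above was arbitrary,
$$
\liminf_n\inf_{\rho\le\eta_n}\alpha_n\ge\alpha,\qquad
\liminf_n\inf_{\rho\le\eta_n,\ \sqrt n\Delta\ge\epsilon}\alpha_n>\alpha\quad\text{for each }\epsilon>0 .
$$
Likewise, for any $\tau_n\to0$, $\alpha_n\to\alpha$ uniformly on $\{\rho\le\eta_n,\sqrt n\Delta\le\tau_n\}$ and $\alpha_n\to1$ uniformly on $\{\rho\le\eta_n,\sqrt n\Delta\ge1/\tau_n\}$. By independence, $P(\text{reject})=\mathbb E\alpha_n(\hat\theta)$, and all the assertions follow. ■

**Proof of Theorem 4.** As in the preceding proof, it suffices to treat deterministic pilots whose bases converge to a basis of some space $T$.

In (i), $\sqrt nd_n\to(I-\Pi_T)R$, so the power tends to $\Psi(T,R)$ by Lemma 11. Also $\varepsilon\Phi_{T_{\theta_n}}\to\varepsilon\Phi_T$ in mean square, so $\Psi(T_{\theta_n},R)\to\Psi(T,R)$. By (A3) and (2), this limit exceeds $\alpha$ unless $R\in T$, and $T$ lies in the closure of $\bigcup T_\theta$. In the identified nonsingular case, $\theta_n\to\theta_0$ and $T=T_{\theta_0}$.

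In (ii), pass to a subsequence with $\theta_n\to\theta_1$, and put $f=m-m_{\theta_1}\ne0$. If $f\notin T$, apply Lemma 11(b). If $f\in T$, then
$$
n^{-1}|GG^+\hat\varepsilon|^2=(\mathbb E_nb_n\hat\varepsilon)^\top(\mathbb E_nb_nb_n^\top)^{-1}\mathbb E_nb_n\hat\varepsilon\xrightarrow{p}\|f\|^2>0 .
$$
Under the null and the local alternatives, this expression is $O_p(n^{-1}+\rho^2)$. ■

**Proof of Lemma 6.** Put $\mathcal O=\mathbb R[[s]]$, $\mathcal R=\mathbb R[[s,y]]$ and $a=\min_{\mathcal I}\nu$. Since $\psi\in\mathcal I$, we may assume $a<\infty$. Let $\mathfrak p_j$ be the prime ideal generated by the coordinates of $y-z_j$. Then $\mathcal I=\bigcap\mathfrak p_j$ and $\psi\in\bigcap\mathfrak p_j^2$.

*The case $q=1$.* By unique factorization, $\psi$ is divisible by the square of $\prod(y-z_j)\in\mathcal I$. Hence $\nu(\psi)\ge2a$.

*The case $q=2$.* Evaluation along the arcs embeds $\mathcal R/\mathcal I$ in $\mathcal O^{p'}$, so $\mathcal R/\mathcal I$ is a free $\mathcal O$-module of rank at most $p$. In particular, (F5) applies. The minors have order at least $u$, so $\mathcal R/(\mathcal I,s)$ maps onto $\mathbb R[[y]]/(y_1,y_2)^u$. Comparing dimensions gives $u(u+1)/2\le p$, that is, $u\le t$.

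By the Smith normal form over $\mathcal O$, we may assume that
$$
A(s,0)=\begin{pmatrix}\operatorname{diag}(s^{a_1},\dots,s^{a_u})\\0\end{pmatrix},\qquad a_1\le\dots\le a_u .
$$
The rank is $u$ because $a<\infty$. Then $f_i(s,0)=0$ for $i\le u$, and $f_{u+1}(s,0)=\pm s^{a_1+\dots+a_u}$. Thus $a=\sum a_i$ and $a_u\ge a/t$.

Let $\dot f_i$ be the derivative of the signed minor $f_i$ with respect to the entry $A_{uu}$. Differentiating the polynomial identity $f^\top A=0$ shows that all entries of $\dot f^\top A$ lie in $\mathcal I$. Since the columns of $A$ generate the relations among the $f_i$, the formula
$$
\mathcal D\Big(\sum c_if_i\Big)=\sum c_i\dot f_i\pmod{\mathcal I}
$$
defines an $\mathcal R$-linear map $\mathcal D:\mathcal I\to\mathcal R/\mathcal I$. By linearity it vanishes on $\mathcal I^2$.

We claim that $\mathcal D\psi=0$. Fix $j$ and choose $\zeta\in\bigcap_{l\ne j}\mathfrak p_l$ outside $\mathfrak p_j$. Then $\zeta\mathfrak p_j\subset\mathcal I$, so $\zeta^2\psi\in\mathcal I^2$ and $\zeta^2\mathcal D\psi=0$. As $\mathfrak p_j$ is prime, $\mathcal D\psi\in\mathfrak p_j/\mathcal I$. This holds for every $j$, which proves the claim.

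Write $\psi=\sum c_if_i$, so that $\sum c_i\dot f_i\in\mathcal I$. For $i\le u$ we have $\dot f_i(s,0)=0$, because these minors contain the last row. Also $\dot f_{u+1}(s,0)=\pm s^{a-a_u}$. Hence $\nu(c_{u+1})+a-a_u\ge a$, and
$$
\nu(\psi)=\nu(c_{u+1})+a\ge a_u+a\ge(1+1/t)a .
$$

*The case $q\ge3$, $p\le3$.* There are at most two nonzero differences $z_j-z_1$. An invertible $\mathcal O$-linear change of $y$, which preserves $\nu$, puts them in $\mathcal O^2\times\{0\}$. Then $z_j=(z_j',z'')$ with a common $z''$. Let $\mathcal I'\subset\mathcal I$ be the planar ideal of the $z_j'$, and expand $\psi$ in powers of $y''-z''$, whose coordinates lie in $\mathcal I$.

The constant term $\psi_0$ satisfies the planar hypothesis, so $\nu(\psi_0)\ge(1+1/t)a$. The coefficients of the linear terms lie in $\mathcal I'$. Hence $\psi-\psi_0\in\mathcal I^2$ and $\nu(\psi-\psi_0)\ge2a$. ■

**Proof of Theorem 5.** *Upper bound.* Let $q\ge2$, and work in the plane of the first two coordinates. Take $t+1$ lines $L_0=0,\dots,L_t=0$, with no two parallel and no three concurrent. Let $z_{ab}$ be the intersection of lines $a$ and $b$. The polynomials
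$$
l_{ab}=\prod_{c\ne a,b}L_c/L_c(z_{ab})
$$
equal one at $z_{ab}$ and zero at the other intersections. There are $t(t+1)/2$ of them, so they form a Lagrange basis for the polynomials of degree below $t$. Place the origin off all the lines, and so close to $z_{01}$ that $|\beta_{01}l_{ab}(0)|\le B$ for all $a,b$.

Define $\theta(s)$ by replacing the first true unit with units at the nodes $\gamma_{01}+sz_{ab}$, with weights $\beta_{01}l_{ab}(0)$. Give any leftover unit weight zero and a node already in use. Taylor's theorem and the interpolation property give
$$
F(s)=m_{\theta(s)}-m_0=O(s^t).
$$

The polynomial $\chi(s,y)=\prod_c\{sL_c(y/s)\}$ vanishes with its $y$-gradient at every $sz_{ab}$, and $\chi(s,0)=c_0s^{t+1}$ with $c_0\ne0$. Apply Lemma 12 with $\chi$ at $\gamma_{01}$ and zero at the other true nodes.

The space $T_{\theta(s)}$ is spanned by $\ell$, together with $\Lambda$ and $\nabla\Lambda$ at the distinct fitted nodes. The inner products of $w(s)$ with these vectors are $O(s^M)$. Their Gram determinant is analytic and, by (A4), nonzero for small $s>0$. The inverse Gram matrix is therefore $O(s^{-M_0})$ for some $M_0$ that does not depend on $M$. Hence $\|\Pi_{\theta(s)}w(s)\|=O(s^{M-M_0})$, and for large $M$,
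$$
\langle w(s),(I-\Pi_{\theta(s)})F(s)\rangle=-\beta_{01}c_0s^{t+1}+O(s^{t+2}).
$$
As $w(s)$ is bounded, $\Delta(\theta(s))\ge cs^{t+1}$, and so $\kappa\le(t+1)/t$. When $q=1$, move the first node by $s$ and use $\chi=(y-s)^2$ in the same argument.

*Lower bound.* We now know that $\kappa<\infty$. Take the arc in (3), and again write $F(s)=m_{\theta(s)}-m_0$. Choose a maximal set of components of $g_{\theta(s)}$ whose Gram determinant is not identically zero. They form a basis of $T_{\theta(s)}$ for small $s>0$. By Cramer's rule and (3),
$$
(I-\Pi_{\theta(s)})F(s)=s^bv(s),\qquad b=D\kappa,
$$
with $v$ analytic and $v(0)\ne0$. Since $\ell$ and $m_{\theta(s)}$ belong to $T_{\theta(s)}$,
$$
s^b\|v(s)\|^2=\langle v(s),F(s)\rangle=-\sum_i\beta_{0i}\langle v(s),\Lambda_{\gamma_{0i}}\rangle .
$$
Hence, for some $i$, the series $\psi(s,y)=\langle v(s),\Lambda_{\gamma_{0i}+y}\rangle$ has $\nu(\psi)\le b$.

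Call unit $j$ *active* if $\beta_j(s)$ is not identically zero. Since $F(0)=0$, (A4) implies that every true node equals $\gamma_j(0)$ for some active $j$. The active units with $\gamma_j(0)=\gamma_{0i}$ therefore give between $1$ and $p$ distinct arcs $z_j=\gamma_j-\gamma_{0i}$. Both $\psi$ and $\nabla_y\psi$ vanish along these arcs, because $v(s)\perp T_{\theta(s)}$. By Lemma 6, some series $\chi$ vanishes along them and satisfies $(1+1/t)\nu(\chi)\le b$.

Apply Lemma 12 with $M>b$, prescribing $\chi$ at $\gamma_{0i}$ and zero at all other points $\gamma_j(0)$. Every fitted unit then contributes $O(s^M)$ to $\langle w(s),F(s)\rangle$, as does every true unit except the $i$th. Thus
$$
\langle w(s),F(s)\rangle\equiv-\beta_{0i}\chi(s,0)\pmod{s^M}.
$$
The left side is $O(s^D)$ by (3), so $\nu(\chi)\ge D$. Therefore $(1+1/t)D\le D\kappa$.

The last assertion of the theorem follows from Theorem 3, since $t=1$ exactly when $q=1$ or $p\le2$. ■

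**Proof of Theorem 7.** By continuity in the parameters, (1) holds for $m_\theta-m_{\theta'}$ pointwise in $x$ outside a single null set. So does the representation in Lemma 10. Put
$$
A_N=\sum_l|\mathbb E_N(Y-m_0)h_l|,\qquad B_N=\sum_{l,l'}|(\mathbb E_N-\mathbb E)h_lh_{l'}| .
$$
Neither law depends on $\theta_0$. Both variables have expectation $O(N^{-1/2})$, under the null and, because $N\le n$, under the local alternatives. Comparing the sums of squares at $\hat\theta$ and $\theta_0$ gives
$$
(1-B_N)\rho(\hat\theta)^2\le\mathbb E_N(m_{\hat\theta}-m_0)^2\le2A_N\rho(\hat\theta).
$$
This proves the rate. The remaining claims follow from Theorem 3 and $\kappa>1$. ■

**Proof of Theorem 8.** Fix $\delta>0$, and let $E=\{\rho(\theta):\Delta(\theta)>\delta\rho(\theta)\}$. We first show that $E$ is a union of boundedly many points and intervals of bounded logarithmic length, uniformly in $\theta_0$.

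Cover $\Theta^2$ by finitely many closed cubes on which $F=m_\theta-m_{\theta_0}$ has the form (1), with the $H_j$ and their derivatives bounded. It suffices to treat the part of $E$ that comes from one cube. By (F1), select $\theta(\eta)$, definably in $(\eta,\theta_0)$, with $(\theta(\eta),\theta_0)$ in the cube, $\rho=\eta$ and $\Delta>\delta\eta$.

The functions $w_j=\varphi_j/\eta$ are definable and satisfy $|w_j|\le\|e_j\|$. By (F3), the domain splits into boundedly many points and intervals, on each of which the $w_j$ and the coordinates of $\theta$ are $C^1$ and monotone. On such an interval, the curve $U=F/\eta=\sum w_jH_j$ has length at most a constant $C$ independent of $\theta_0$. Since $U+\eta U'=dF/d\eta\in T_{\theta(\eta)}$,
$$
\delta<\Delta/\eta\le\eta\|U'\| .
$$
Hence $\int d\eta/\eta\le C/\delta$ over the interval, as required.

By Theorem 7, choose $L$ such that $P(\rho(\hat\theta)>L/\sqrt n)\le\epsilon/2$ for all $\theta_0$ and all $n\ge n_0$. The sequential argument in the proof of Theorem 2 gives, after enlarging $n_0$, a $\tau\in(0,L)$ such that, for all $\theta_0$,
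$$
|\alpha_n(\theta)-\alpha|\le\epsilon/2\quad\text{whenever }n\ge n_0,\ \sqrt n\rho\le L,\ \sqrt n\Delta\le\tau .
$$
If the size error exceeds $\epsilon$ at some $n\ge n_0$, there is therefore a $\theta$ with $\tau<\sqrt n\Delta\le\sqrt n\rho\le L$. With $\delta=\tau/L$, the interval $[\tau/\sqrt n,L/\sqrt n]$ then meets $E$. Such $n$ lie in boundedly many intervals of bounded logarithmic length. ■

**Verification of (A4) for logistic units.** Let $\sigma(z)=1/(1+e^{-z})$, $\Lambda_{(a,c)}(x)=\sigma(ax+c)$ with $a>0$, and $\ell=(1,x)^\top$. Let $X$ have bounded infinite support. Analyticity follows from the boundedness of $X$.

A linear relation extends to a meromorphic identity in $x$. Each node contributes $\sum_jP_j(x)\sigma^{(j)}(ax+c)$, where the polynomials $P_j$ carry the coefficients of the relation. Among the nodes that occur, choose one with the largest $a$, and consider its poles $(\mathrm i\pi l-c)/a$ for odd primes $l$.

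A different node $(a',c')$ can share such a pole only if $a'<a$ and $a'/a$ has reduced denominator $l$. This happens for at most one $l$. The nonzero $P_j$ of highest index at the chosen node must therefore vanish at infinitely many poles, a contradiction. So no node occurs, and the affine part vanishes as well. ■

**Verification that independence is needed.** Let $m_0=0$, $\mathbb E(\varepsilon^2|X)=1$, and
$$
m_\theta=\theta_1(e_1\cos\theta_2+e_2\sin\theta_2),\qquad\theta\in[-1,1]\times[0,2\pi].
$$
Here $e_1,e_2$ are orthonormal eigenfunctions of $k$ with a common eigenvalue $\mu>0$. Take $\hat\theta_1=0$, so that $\rho(\hat\theta)=0$. Choose $\hat\theta_2$ from the testing sample so that the score is empirically orthogonal to $\varepsilon$.

In the notation of Lemma 11, $\xi_n=\sqrt n\,\mathbb E_n\varepsilon\phi$. Hence $\|\xi_n\|_{\mathcal H}^2$ converges in law to $\mu\chi_2^2+Z$, where $Z$ is the independent contribution of the other eigenfunctions.

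The bootstrap estimates in that lemma hold uniformly in $\theta_2$, since all scores lie in one two-dimensional space. The bootstrap version of $\|\xi_n\|_{\mathcal H}^2$ thus has limit $\mu\chi_1^2+Z$ in every direction, and the two diagonal terms have the same limit. The asymptotic size therefore exceeds $\alpha$. ■
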